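# Computational limits of closed testing with sign-flipped scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many generalized linear models are tested with jointly sign-flipped scores, every non-decreasing combining function gives a closed testing procedure, and the maximum gives a fast one. We determine which other choices are fast, among continuous symmetric functions that ignore zero scores and satisfy two non-degeneracy conditions. If such a function depends only on the $r$ largest scores, exact closed testing of $m$ hypotheses needs at most $m^r$ local tests. Under the randomized strong exponential time hypothesis, the smallest such $r$ is the optimal worst-case exponent for every locally Lipschitz function in the class. Under the same hypothesis, no polynomial-time algorithm exists when there is no such $r$. For the Mahalanobis statistic we prove a lower bound that concerns random data and all valid methods. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each valid polynomial-time method fails on some Gaussian two-sample models with known, nearly singular covariance. In these models closed testing certifies with high probability that 99% of the hypotheses are false, while the method certifies more than 1% with probability at most slightly above the significance level.

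## 1 Introduction

Studies in genomics and neuroimaging often ask the same regression question about thousands of correlated responses. De Santis et al. (2024) address this problem by applying the same random sign flips to the score contributions of all $m$ fitted models. They test an intersection hypothesis either with a fully standardized (Mahalanobis) statistic or with a non-decreasing function of the marginally standardized scores. Closed testing (Marcus et al., 1976) turns these local tests into adjusted $p$-values and into lower confidence bounds for the number of true discoveries (Goeman and Solari, 2011).

The obstacle is that there are $2^m-1$ intersections. De Santis et al. (2024) therefore set the Mahalanobis statistic aside and choose the maximum as combining function. Closed testing then reduces to the max-$T$ method of Westfall and Young (1993). However, the maximum cannot add up moderate evidence from several responses. This raises two questions. To which other combining functions does the shortcut extend? And when there is no shortcut, can a different fast method recover the power of closed testing?

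Earlier work answers the first question for symmetric monotone local tests whose critical values depend only on the size of the intersection. Such tests always have polynomial shortcuts (Goeman and Solari, 2011; Dobriban, 2020; Tian et al., 2021). With sign flips, each intersection has its own critical value, and these arguments do not apply. The closest work in this setting is that of Vesely et al. (2023). For sum statistics they give a fast conservative shortcut, and an exact branch-and-bound algorithm without a polynomial guarantee. Corradini et al. (2026) give exact shortcuts for max-$T$ testing with discrete data, and Goeman et al. (2023) meet an NP-hard graph problem in closed testing with cluster extent. We know of no earlier classification of combining functions by their computational cost.

Our first result is such a classification, for the symmetric functions that satisfy conditions (A1)–(A3) of Section 2. The cost is governed by the *depth* of the function, which is the number of largest scores on which it depends. At finite depth $r$, the cost is of order $m^r$. Assuming the randomized strong exponential time hypothesis, this worst-case exponent cannot be lowered for any locally Lipschitz function, and no function of infinite depth has an exact polynomial-time shortcut. The proof uses no additive structure. It splits the variables of a formula into blocks, as in Williams (2005) and Pătraşcu and Williams (2010). The new step is to encode the formula using only the fact that the $r$-th largest score matters at one point.

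Our second result answers the second question negatively for the Mahalanobis statistic, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In Gaussian two-sample models with known, nearly singular covariance, no valid polynomial-time method approaches the true discovery bound of closed testing. This remains so when the method is given effects that are larger by any fixed power of $m$. Gaps of this kind are known for sparse principal components (Berthet and Rigollet, 2013) and sparse regression (Zhang et al., 2014). Like the latter work, we use a worst-case complexity assumption and an ill-conditioned model.

Section 2 recalls the local tests and introduces the class of combining functions. Section 3 contains the classification, Section 4 treats full standardization, and Section 5 concludes.

## 2 One intersection hypothesis

We first recall the tests of Hemerik et al. (2020) and De Santis et al. (2022, 2024). There are $n$ independent units and $m$ responses $Y^1,\dots,Y^m$. Response $l$ follows a generalized linear model with linear predictor $X\beta^l+Z\gamma^l$, and $H_l$ is the hypothesis $\beta^l=0$. Let $G_1=I$, and let $G_2,\dots,G_w$ be diagonal matrices of independent random signs. The standardized flipped score of response $l$ is
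$$
S^{j,l}=\frac{X'W^{1/2}(I-P)V^{-1/2}G_j(Y^l-\hat\mu)}{\|(I-P)G_j(I-P)W^{1/2}X\|}.
$$
Here $\hat\mu$, $V$ and $W$ are the fitted means, variances and weights of the $l$-th null model, and $P$ is the projection on the columns of $W^{1/2}Z$. Let $M$ be the $w\times m$ matrix with entries $M_{jl}=|S^{j,l}|$.

For a non-empty set $L\subseteq\{1,\dots,m\}$ and a combining function $\psi$, put
$$
T_{j,L}=\psi(M_{jl}:l\in L),\qquad p_L=\frac1w\,\#\{j:T_{j,L}\ge T_{1,L}\}. \tag{1}
$$
The local test rejects $H_L=\bigcap_{l\in L}H_l$ if $p_L\le\alpha$. Equivalently, it rejects if $T_{1,L}$ exceeds the $\lceil(1-\alpha)w\rceil$-th smallest of the $T_{j,L}$. Throughout, $\alpha\in(0,1)$ is a fixed rational number.

We regard $\psi$ as a real function on finite lists of non-negative numbers, and assume the following.

* **(A1)** On lists of each length, $\psi$ is symmetric, continuous and non-decreasing. Appending a zero does not change its value.
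* **(A2)** $\psi(cx)<\psi(x)$ whenever $0\le c<1$ and $x\ne0$.
* **(A3)** For every list $x$ there is a single number $h$ with $\psi(h)\ge\psi(x)$.

Condition (A2) says that shrinking all scores weakens the evidence, and (A3) says that one sufficiently large score is decisive. These conditions are close to those of Pesarin (2001), to which we add the neutrality of zero. A strictly increasing transformation that depends on $|L|$ does not change (1), so averages are covered together with sums.

Write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the sorted entries of $x$, padded with zeros. The *depth* of $\psi$ is the smallest $r$ such that
$$
\psi(x)=\psi(x_{(1)},\dots,x_{(r)})\quad\text{for all }x.
$$
It is infinite if there is no such $r$. We call $\psi$ *locally Lipschitz* if it is so on $(0,\infty)^k$ for each $k$.

By (A2), a function of depth one is a strictly increasing function of the maximum. For other examples, let $f$ be continuous, strictly increasing and unbounded, with $f(0)=0$. The sum $\sum_{i\le r}f(x_{(i)})$ has depth $r$, and includes the rank truncated product of Dudbridge and Koeleman (2003). The Simes-type statistic $\max_{i\le r}i\,f(x_{(i)})$ also has depth $r$. Without the restriction $i\le r$, both have infinite depth. Fisher's combination is of this last kind.

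In the Gaussian linear model with unit variances we have
$$
S^{j,l}=u_j'Y^l,\qquad u_j=\frac{(I-P)G_j(I-P)X}{\|(I-P)G_j(I-P)X\|}. \tag{2}
$$
The following lemma shows that this model already produces all possible inputs.

**Lemma 1.** *If $u_1,\dots,u_w$ are linearly independent, every non-negative $w\times m$ matrix $M$ arises from some responses. For rational $M$, one can construct rational responses, flips and a balanced two-sample design with $n\le4w$ that give $M$, using $O(mw^2)$ arithmetic operations.*

*Proof.* Let $U$ have columns $u_j$, and take the response matrix $U(U'U)^{-1}M$. For the second claim, let $n\in(w,4w]$ be a power of 4 and take the Sylvester–Hadamard matrix of order $n$. Let $Z$ be its constant first column, let $X$ be its second column, and choose $G_j$ so that $G_jX$ is column $j+1$. Then the vectors $u_j=G_jX/\sqrt n$ are rational and orthonormal. ∎

In the next section we may therefore take $M$ itself as the input.

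## 3 Multiple intersection hypotheses

Closed testing gives the adjusted $p$-values and true discovery bounds
$$
\tilde p_l=\max_{L\ni l}p_L,\qquad d(R)=|R|-\max\{|L\cap R|:p_L>\alpha\}, \tag{3}
$$
where $R\subseteq\{1,\dots,m\}$ and an empty maximum is zero. It rejects $H_l$ if $\tilde p_l\le\alpha$.

We start by extending the max-$T$ shortcut to every finite depth. The sets in the proof have the same form as those in the step-down method of Romano and Wolf (2007) for the generalized familywise error rate.

**Theorem 2.** *Let $\psi$ satisfy (A1) and have finite depth $r\ge1$. Then the quantities in (3) are determined by at most $m^r$ local $p$-values, selected using only the first row of $M$. For fixed $r$, all adjusted $p$-values and any one bound $d(R)$ can be computed with $O(m^rw+m\log m)$ elementary operations and evaluations of $\psi$ on at most $r$ arguments.*

*Proof.* Sort the columns so that $M_{11}\ge\dots\ge M_{1m}$. If $|L|<r$, put $L^+=L$. Otherwise let $l_1<\dots<l_r$ be the smallest elements of $L$, and put
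$$
L^+=\{l_1,\dots,l_{r-1}\}\cup\{l_r,l_r+1,\dots,m\}.
$$
Since $L\subseteq L^+$, (A1) gives $T_{j,L^+}\ge T_{j,L}$ for every $j$. The two sets have the same $r$ largest observed scores, so $T_{1,L^+}=T_{1,L}$. Hence $p_{L^+}\ge p_L$, and both maxima in (3) can be restricted to sets of the form $L^+$. There are $\sum_{i=1}^r\binom mi\le m^r$ of these.

One backward pass stores, for every row and every suffix $\{l,\dots,m\}$, the $r$ largest entries. Each $p_{L^+}$ then costs $O(w)$. We record this value against the individual indices of $L^+$ and against the start of its suffix. A running maximum over the suffixes completes the computation of all $\tilde p_l$. Stored suffix counts of $R$ give each $|L^+\cap R|$ in constant time. ∎

For $r=1$ this is the sequential max-$T$ method. The rest of this section shows that the exponent $r$ cannot be improved.

Call an integer $K\ge2$ *active* if $\psi(z_1,\dots,z_K)>\psi(z_1,\dots,z_{K-1})$ for some $z_1\ge\dots\ge z_K>0$. If the depth is $r$ with $2\le r<\infty$, then $r$ is active. If no integer above $r$ is active, we can repeatedly delete the smallest entry of a list without changing $\psi$, so the depth is at most $r$. A function of infinite depth therefore has arbitrarily large active integers.

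The next lemma shows that a gain in the $K$-th largest score can outweigh a slight shrinkage of all scores.

**Lemma 3.** *Let $\psi$ satisfy (A1)–(A3) and let $K$ be active. There are positive rationals $x_1\ge\dots\ge x_{K-1}\ge b>a\ge e$, $h$, $c_0$ and $\eta_0\le1/2$ with the following properties. Write $x=(x_1,\dots,x_{K-1})$. For an integer $Q\ge1$, put $\eta=\eta_0/Q$ and $t_s=a+s(b-a)/Q$. Call $s\in\{1,\dots,Q\}$ a good level if*
$$
\psi\big((1-\eta)x,\,(1-\eta)t_s\big)>\psi(x,t_{s-1},e). \tag{4}
$$
*Then $\psi(h)>\psi(x,b,e)$, and for $Q=1$ the only level is good. If $\psi$ is locally Lipschitz and has depth $K$, then for every $Q$ at least $c_0Q$ levels are good.*

*Proof.* By (A1) we can choose an ordered rational vector $(x,b)$ near $(z_1,\dots,z_K)$ and a small rational $a>0$ such that
$$
\Delta=\psi(x,b)-\psi(x,a)>0.
$$
By (A3) and (A2), every sufficiently large rational $h$ satisfies $\psi(h)>\psi(x,b,a)$. For $Q=1$, continuity gives (4) for all sufficiently small $e$ and $\eta_0$.

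If $\psi$ is locally Lipschitz and has depth $K$, we choose $e$ and $\eta_0$ as follows instead. Take $e=a$, so that the right side of (4) equals $\psi(x,t_{s-1})$. Let $\Lambda$ be a Lipschitz constant of $\psi$ on $[a/2,x_1]^K$ for the maximum norm. The increments $\psi(x,t_s)-\psi(x,t_{s-1})$ sum to $\Delta$, and each lies in $[0,\Lambda(b-a)/Q]$. Those that do not exceed $\Delta/(2Q)$ contribute at most $\Delta/2$. Hence at least $c_0Q$ increments exceed $\Delta/(2Q)$, for any positive rational $c_0\le\Delta/\{2\Lambda(b-a)\}$.

Choose $\eta_0\le\min\{1/2,\Delta/(2\Lambda x_1)\}$. Multiplying $(x,t_s)$ by $1-\eta$ then lowers $\psi$ by at most $\Lambda\eta x_1\le\Delta/(2Q)$. All these levels are therefore good. ∎

We now build a matrix of scores from a Boolean formula $F$ in conjunctive normal form, with $N$ variables and $C\ge1$ clauses. Split the variables into $K$ blocks, of which the last may be empty.

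Column 1 corresponds to the hypothesis of interest. The other columns form $K$ groups, and group $i$ has one column for each truth assignment of block $i$. A column *satisfies* a clause if its partial assignment makes a literal of that clause true. Let $Q$ be the size of group $K$, and give its columns the levels $1,\dots,Q$ in any order.

The first row is the observed row. For each clause and each $k\in\{1,\dots,K\}$ we add a *clause row*. In this row a column of group $i$ is *on* in three cases:

* $i<k$ and the column does not satisfy the clause;
* $i=k$ and the column satisfies the clause;
* $i>k$.

Thus, if we choose one column from each group, they are all on exactly when $k$ is the first block that satisfies the clause. For each group $k$ we also add $KC$ identical *guard rows*. The entries are as follows.

| Row | Column 1 | Column of group $i<K$ | Column of group $K$, level $s$ |
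|---|---|---|---|
| Observed | $e$ | $x_i$ | $t_{s-1}$ |
| Clause row | $0$ | $(1-\eta)x_i$ if on, else $0$ | $(1-\eta)t_s$ if on, else $0$ |
| Guard row of group $k$ | $0$ | $h$ if $k=i$, else $0$ | $h$ if $k=K$, else $0$ |

So far there are $w_0=1+KC+K^2C$ rows. Put
$$
w=\left\lceil\frac{w_0+1}{\min(\alpha,1-\alpha)}\right\rceil,\qquad J=\lfloor\alpha w\rfloor-K^2C-C.
$$
Then $J\ge0$ and $w_0+J\le w$. Add $J$ rows equal to twice the observed row, and then rows of zeros until there are $w$ rows.

If $L$ meets every group, we choose a representative $\ell_i\in L$ from each group $i$. For $i<K$ it is the first column of $L$ in that group. For $i=K$ it is the column of $L$ with the highest level. The representatives define a truth assignment $\sigma(L)$ of all $N$ variables.

**Lemma 4.** *For this matrix the following statements hold.*

*(i) If $p_L>\alpha$, then $L$ meets every group and $\sigma(L)$ satisfies $F$.*

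*(ii) If $F$ has a satisfying assignment whose last block has a good level, then $\tilde p_1>\alpha$.*

*Proof.* Say that row $j$ *counts* if $T_{j,L}\ge T_{1,L}$. The observed row and its $J$ doubles always count. All observed entries are positive, so by (A2) a row that vanishes on $L$ never counts. Therefore $p_L>\alpha$ if and only if at least $K^2C+C$ of the clause and guard rows count.

(i) If $L$ misses a group, the guard rows of that group do not count. At most $(K-1)KC+KC=K^2C$ clause and guard rows remain, so $p_L\le\alpha$.

Suppose that $L$ meets every group. We claim that a clause row $j$ does not count if some representative is off. To see this, define a map $\pi$ from the non-zero positions of row $j$ within $L$ into $L$.

* A column in a group $i<K$ is mapped to itself.
* A column of group $K$ other than $\ell_K$, with level $s$, is mapped to the column of $L$ with the next higher level $s'$. The observed entry there is $t_{s'-1}\ge t_s$.
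* If $\ell_K$ is on, then some $\ell_i$ with $i<K$ is off, and we map $\ell_K$ to $\ell_i$. The observed entry there is $x_i\ge b=t_Q$.

The map is injective, and $M_{jl}\le(1-\eta)M_{1,\pi(l)}$ on its domain. By (A1) and (A2),
$$
T_{j,L}\le\psi\big((1-\eta)M_{1l}:l\in L\big)<T_{1,L},
$$
which proves the claim.

Consequently, at most one row counts for each clause satisfied by $\sigma(L)$, and none counts for any other clause. There are only $K^2C$ guard rows. So $p_L>\alpha$ forces $\sigma(L)$ to satisfy all $C$ clauses.

(ii) Let $L$ consist of column 1 and the $K$ columns of the assignment, and let $s$ be the level of the last one. Then $T_{1,L}=\psi(x,t_{s-1},e)$. Every guard row has statistic $\psi(h)$, and so counts. For each clause there is a row in which all $K$ columns are on, and this row counts by (4). This gives the required $K^2C+C$ rows. ∎

We use the strong exponential time hypothesis of Impagliazzo and Paturi (2001) in its usual randomized form (SETH). It states that for every $\delta>0$ there is a $q$ such that no bounded-error algorithm decides $q$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$. Let $B$ be the largest bit length of an entry of a rational matrix $M$.

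**Theorem 5.** *Assume SETH, and let $\psi$ satisfy (A1)–(A3). Consider algorithms, possibly randomized with bounded error, that decide for every non-negative rational matrix $M$ whether closed testing at level $\alpha$ rejects $H_1$.*

*(a) If $\psi$ is locally Lipschitz and has finite depth $r\ge2$, no such algorithm runs in time $O(m^{r-\varepsilon}(wB)^c)$, for any constants $\varepsilon>0$ and $c$.*

*(b) If $\psi$ has infinite depth, no such algorithm runs in polynomial time.*

*Proof.* Let $F$ be an instance of $q$-SAT. After removing repetitions, it has $C=O(N^q)$ clauses. We add a bounded number of unused variables when this is needed to obtain equal blocks. The constants of Lemma 3 depend only on $\psi$ and $K$. Hence the matrix has $w=O(N^q)$ and $B=O(N)$, and it can be written down in time $m\,\mathrm{poly}(N)$.

(a) We may assume $\varepsilon\le1$. Take $K=r$ blocks of equal size, so that $Q=2^{N/r}$ and $m=1+rQ$. Assign the levels by a uniformly random cyclic shift of a fixed order.

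If $F$ is unsatisfiable, $H_1$ is rejected for every shift, by Lemma 4(i). If $F$ is satisfiable, the last block of a fixed solution receives a good level with probability at least $c_0$. In that event $H_1$ is not rejected, by Lemma 4(ii). We reduce the error of the supposed algorithm by majority vote and try a constant number of independent shifts. This decides $F$ with bounded error in time $2^{(1-\varepsilon/r)N}\mathrm{poly}(N)$. The exponent does not depend on $q$, which contradicts SETH.

(b) Suppose the running time is $O((mwB)^c)$ with $c\ge1$. Choose an active $K$ with $K-1\ge2c$. Use $K-1$ equal blocks and an empty last block. Then $Q=1$, the only level is good, and $m=2+(K-1)2^{N/(K-1)}$. By Lemma 4, $H_1$ is rejected exactly when $F$ is unsatisfiable. This decides $q$-SAT in time $2^{N/2}\mathrm{poly}(N)$ for every $q$, again contradicting SETH. ∎

Theorems 2 and 5 match: a single decision already requires the exponent that suffices for all adjusted $p$-values. In particular, under SETH, the maximum is the only locally Lipschitz combining function in our class with an exponent below two, up to increasing transformations.

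The max-$T$ method is a shortcut of a special kind, because it looks only at the observed scores and at the outcomes of selected local tests. For shortcuts of this kind no complexity assumption is needed.

**Corollary 6.** *Let $\psi$ satisfy (A1)–(A3), be locally Lipschitz and have finite depth $r\ge2$. Consider a deterministic method that sees the first row of $M$, adaptively asks whether $p_L\le\alpha$ for sets $L$ of its choice, and always returns the closed testing decision for $H_1$. For infinitely many $m$ there is a matrix on which it asks at least $c_0\{(m-1)/r\}^r$ questions.*

*Proof.* Use $r$ equal blocks and a fixed order of the levels. For each assignment $\sigma$, let $F_\sigma$ consist of the $N$ unit clauses whose only solution is $\sigma$. Let $F_0$ be an unsatisfiable formula with $N$ clauses. The corresponding matrices all have the same dimensions and the same first row.

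For $F_0$ every local test rejects. For $F_\sigma$, Lemma 4(i) shows that the test of $L$ can fail to reject only if $\sigma(L)=\sigma$. At least $c_02^N$ assignments have a good last level. If the method asks fewer questions on $F_0$, one such $\sigma$ differs from $\sigma(L)$ for all the sets $L$ it asked about. The method then receives the same answers on $F_\sigma$, although the correct decision differs by Lemma 4(ii). Finally, $2^N=\{(m-1)/r\}^r$. ∎

## 4 Full standardization

Theorem 5 concerns exact computation on unfavourable inputs. For the fully standardized statistic we prove a stronger kind of statement. The data are drawn from a correctly specified model, the flips are random, and the competing method only has to be valid.

Let $Z$ be an intercept and let $X\in\{-1,1\}^n$ be balanced. The rows of the response matrix $Y$ are independent with laws $N_m(X_i\beta+\gamma,\Sigma)$, where $\Sigma$ is known and positive definite. Fix integers $w\ge1/\alpha$ and $\kappa\ge2$, and let $n=2m^\kappa$. All limits are taken as $m\to\infty$.

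For $z\in\mathbb R^m$ write $\|z\|_L^2=z_L'\Sigma_L^{-1}z_L$, where $\Sigma_L$ is the principal submatrix indexed by $L$. The fully standardized statistic of De Santis et al. (2024, equation 4) is
$$
T_{j,L}=\|Y'u_j\|_L^2 ,
$$
with $u_j$ as in (2). We set $u_j=0$ if its denominator vanishes, which has probability at most $2^{1-n}$. With $\theta=\sqrt n\,\beta$, we have
$$
Y'u_j=(u_j'u_1)\,\theta+\zeta_j,\qquad \mathrm{Cov}(\zeta_j,\zeta_k)=(u_j'u_k)\,\Sigma, \tag{5}
$$
where the $\zeta_j$ are jointly centred Gaussian given the flips. Define $p_L$ from these statistics as in (1), and put $d=d(\{1,\dots,m\})$.

Let $m_1(\beta)$ be the number of non-zero coordinates of $\beta$. We call a bound $\tilde d$ *valid* if
$$
\sup_{\beta,\gamma,\Sigma}\Pr\{\tilde d>m_1(\beta)\}\le\alpha+o(1).
$$
Since $m$ grows, we first check that closed testing has this property.

**Lemma 7.** *Under $H_L$, $\Pr(p_L\le\alpha)\le\alpha+o(1)$, uniformly in $L$ and the parameters. In particular, $d$ is valid.*

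*Proof.* The vectors $G_jX$, $j\ge2$, are independent uniform sign vectors. Hence the Gram matrix $\Gamma=(u_j'u_k)$ satisfies $\Gamma=I+O_p(n^{-1/2})$. Given the flips, the $L$-coordinates of (5) have joint law $N(0,\Gamma\otimes\Sigma_L)$. The Kullback–Leibler divergence of this law from $N(0,I\otimes\Sigma_L)$ is at most
$$
\tfrac m2(\operatorname{tr}\Gamma-w-\log\det\Gamma)=O_p(m/n).
$$
This bound depends only on the flips and tends to zero in probability. Under the second law the $T_{j,L}$ are independent and identically distributed, so $p_L\le\alpha$ has probability at most $\alpha$. Pinsker's inequality gives the first claim. The second follows because $d\le m_1(\beta)$ unless the local test rejects the intersection of all true hypotheses. ∎

Our source of hardness is the following result, in the form stated by Arora et al. (1997).

**Theorem 8** (Bellare et al., 1993). *Fix $c>1$. Given subsets $E_1,\dots,E_N$ of a finite set $\Omega$ and an integer $K$, it is NP-hard to distinguish the following cases.*

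*(Yes) Some $K$ of the subsets partition $\Omega$.*

*(No) Every cover of $\Omega$ by these subsets uses at least $cK$ of them.*

By adding empty subsets, we may assume that $N$ is large and that $1\le|\Omega|,K\le N$. We convert such an instance into a system of linear equations. Feldman et al. (2009) and Guruswami and Raghavendra (2009) showed that almost satisfiable systems are hard to distinguish from systems in which few equations can be satisfied. We use their idea of combining equations, and prove the version with an explicit margin that we need.

**Lemma 9.** *Fix $\varepsilon\in(0,1/2)$, let $q=\lceil4/\varepsilon\rceil$, and take $c=q^2$ in Theorem 8. Put $m=N^2$. A randomized polynomial-time algorithm constructs an $m\times N$ matrix $A$ with entries in $\{0,\dots,q(N+1)\}$ and a vector $y\in\{1,\dots,qN\}^m$ such that the following holds with probability $1-o(1)$.*

*(Yes) There is $\xi_0\in\{0,1\}^N$ for which $y-A\xi_0$ has at most $\varepsilon m$ non-zero coordinates.*

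*(No) For every $\xi\in\mathbb R^N$, fewer than $\varepsilon m$ coordinates of $y-A\xi$ have absolute value below $1/(4N)$.*

*Proof.* The rows $(a,y_0)$ of $(A,y)$ are drawn independently, as follows. For $v\in\Omega$, let $\rho_v$ be uniform on $\{1,\dots,q\}$. For $s\le N$, let $\tau_s$ be uniform on $\{1,\dots,q\}$ with probability $1/(qK)$, and zero otherwise. All these variables are independent. Put $a_s=\tau_s+\sum_{v\in E_s}\rho_v$ and $y_0=\sum_v\rho_v$. Then
$$
a'\xi-y_0=\sum_{v\in\Omega}\rho_v\Big(\sum_{s:\,v\in E_s}\xi_s-1\Big)+\sum_{s=1}^N\tau_s\xi_s. \tag{6}
$$

In the Yes case, let $\xi_0$ be the indicator of the partition. The first sum vanishes, and the second is non-zero with probability at most $1/q\le\varepsilon/4$. Chebyshev's inequality gives the claim.

In the No case, fix $\xi$, and let $D_\xi$ be the event that (6) has absolute value below $1/(4N)$. Suppose first that the bracket of some $v$ has absolute value at least $1/2$. Given all other variables, at most one value of $\rho_v$ then leads to $D_\xi$, so $\Pr(D_\xi)\le1/q$.

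Otherwise, the subsets with $|\xi_s|\ge1/(2N)$ cover $\Omega$, so there are at least $q^2K$ of them. The probability that they all have $\tau_s=0$ is at most $\exp(-q)\le1/q$. On the complementary event, condition on the positions of the non-zero $\tau_s$, select one with $|\xi_s|\ge1/(2N)$, and condition on all other variables. At most one of its $q$ values leads to $D_\xi$. In all cases, therefore, $\Pr(D_\xi)\le2/q\le\varepsilon/2$.

Each $D_\xi$ is an intersection of two half-spaces in $\mathbb R^{N+1}$. These sets thus pick out at most $(2m+1)^{2N+4}$ subsets of any $2m$ points. By the inequality of Vapnik and Chervonenkis (1971), the probability that some empirical frequency exceeds $\Pr(D_\xi)+\varepsilon/4$ is at most
$$
4(2m+1)^{2N+4}\exp(-m\varepsilon^2/128).
$$
This tends to zero because $m=N^2$. ∎

A *polynomial-time bound* is the output of a possibly randomized polynomial-time algorithm that receives a rational $\Sigma$ and polynomially many digits of each entry of $Y$. It need not use sign flips or closed testing. Write $\Pr_{\beta,\Sigma}$ for probability with $\gamma=0$, and $\lambda(\Sigma)$ for the smallest eigenvalue of the correlation matrix of $\Sigma$. The assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ says that satisfiability has no bounded-error polynomial-time algorithm. It is implied by SETH.

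**Theorem 10.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\varepsilon\in(0,1/2)$ and an integer $\nu\ge0$, and let $\tilde d$ be a valid polynomial-time bound in the model of this section. For infinitely many $m$ there are $\beta$ and $\Sigma$, with $m_1(\beta)=m$ and $\lambda(\Sigma)\ge m^{-2\nu-2\kappa-3}$, such that*
$$
\Pr\nolimits_{\beta,\Sigma}\{d\ge(1-\varepsilon)m\}\ge1-\varepsilon, \tag{7}
$$
*whereas*
$$
\Pr\nolimits_{t\beta,\Sigma}\{\tilde d>\varepsilon m\}\le\alpha+\varepsilon\qquad\text{for all }t\in\{1,\dots,m^\nu\}. \tag{8}
$$

*Proof.* Take $A$ and $y$ from Lemma 9, and suppose its conclusion holds. Put
$$
\delta=m^{-\nu-\kappa},\qquad \sigma=\frac{\delta}{4N},\qquad \beta=\delta y,\qquad \Sigma=AA'+\sigma^2I.
$$
All entries are rationals with $O(\log m)$ bits, and $m_1(\beta)=m$. The diagonal entries of $\Sigma$ are $O(m^{3/2})$. Hence $\lambda(\Sigma)\ge\sigma^2/\max_l\Sigma_{ll}\ge m^{-2\nu-2\kappa-3}$ for large $m$.

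*In the No case, closed testing succeeds.* Let $|L|\ge\varepsilon m$, and let $A_L$ contain the corresponding rows of $A$. Put $\xi=A_L'\Sigma_L^{-1}y_L$. Then $y_L-A_L\xi=\sigma^2\Sigma_L^{-1}y_L$, and so
$$
\|y\|_L^2=\|\xi\|^2+\sigma^{-2}\|y_L-A_L\xi\|^2 .
$$
By Lemma 9, some coordinate of $y_L-A_L\xi$ has absolute value at least $1/(4N)$. Therefore
$$
\|\theta\|_L\ge\frac{\sqrt n\,\delta}{4N\sigma}=\sqrt n\ge m.
$$

The quantity $\|z\|_L^2$ is the maximum of $(g'z)^2/g'\Sigma g$ over non-zero $g$ supported on $L$, so it increases with $L$. Thus $\max_L\|\zeta_j\|_L^2$ has a $\chi^2_m$ distribution whenever $u_j\ne0$. With probability $1-o(1)$ we therefore have $\|\zeta_j\|_L\le2\sqrt m$ for all $j$ and $L$, and $|u_j'u_1|\le1/2$ for all $j\ge2$. On this event (5) gives
$$
T_{1,L}^{1/2}-T_{j,L}^{1/2}\ge\tfrac12\|\theta\|_L-4\sqrt m>0
$$
for all $j\ge2$ and all $|L|\ge\varepsilon m$, provided $m>64$. All these sets have $p_L=1/w\le\alpha$. Hence (7) holds for large $m$.

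*In the Yes case, every valid bound fails.* For $t\le m^\nu$, put $\beta_t=t\delta(y-A\xi_0)$, so that $m_1(\beta_t)\le\varepsilon m$. Since $A'\Sigma^{-1}A\preceq I$, the Kullback–Leibler divergence between the laws of $Y$ under $t\beta$ and $\beta_t$ is
$$
\frac n2\,t^2\delta^2\,\xi_0'A'\Sigma^{-1}A\xi_0\le Nm^{-\kappa}\le\frac1m .
$$
By Pinsker's inequality and validity, uniformly in $t$,
$$
\Pr\nolimits_{t\beta,\Sigma}(\tilde d>\varepsilon m)\le\Pr\nolimits_{\beta_t,\Sigma}\{\tilde d>m_1(\beta_t)\}+o(1)\le\alpha+o(1). \tag{9}
$$

*The two cases cannot be told apart efficiently.* Data from $\Pr_{t\beta,\Sigma}$ can be generated without knowing $\xi_0$. Row $i$ is $X_it\beta+A\phi_i+\sigma\omega_i$, with independent standard Gaussian vectors $\phi_i$ and $\omega_i$. The digits read by $\tilde d$ can be simulated in polynomial time with exponentially small total variation error. By repeated simulation we can thus estimate all $m^\nu$ probabilities in (8) to within $\varepsilon/4$, in polynomial time and with probability $1-o(1)$.

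Suppose the theorem fails for $\tilde d$. Then, for large $m$, every model constructed above that satisfies (7) violates (8). In the No case some estimate therefore exceeds $\alpha+3\varepsilon/4$. In the Yes case, (9) shows that all estimates are below $\alpha+\varepsilon/2$. Comparing the largest estimate with a fixed rational between these two values solves the problem of Theorem 8 in bounded-error polynomial time. This contradicts the assumption. ∎

The covariance matrices in the proof are nearly singular, and the effects are small. The next proposition shows that near-singularity is necessary for a gap of this size.

**Proposition 11.** *Fix $\varepsilon>0$, and suppose that $\Pr_{\beta,\Sigma}(d\ge s)\ge\alpha+\varepsilon$ along a sequence of models. If*
$$
t\ge4\varepsilon^{-1}\{m\log m/\lambda(\Sigma)\}^{1/2},
$$
*then under $t\beta$ the Bonferroni-corrected two-sided $z$-tests reject at least $s$ false hypotheses with probability $1-o(1)$.*

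*Proof.* Let $L=\{l:\theta_l^2\le\varepsilon^2\lambda(\Sigma)\Sigma_{ll}/m\}$. We claim that $m-|L|\ge s$ for large $m$. This is clear if $L$ is empty. Otherwise $\|\theta\|_L\le\varepsilon$, so the law of the responses in $L$ is within total variation distance $\varepsilon/2$ of a law satisfying $H_L$. Lemma 7 gives
$$
\Pr(d>m-|L|)\le\Pr(p_L\le\alpha)\le\alpha+\varepsilon/2+o(1),
$$
which proves the claim.

Under $t\beta$, each $z$-statistic outside $L$ has a mean of absolute value at least $4\sqrt{\log m}$. With probability $1-o(1)$, all $m$ statistics lie within $2\sqrt{\log m}$ of their means. The Bonferroni threshold is $(\sqrt2+o(1))\sqrt{\log m}$, so all hypotheses outside $L$ are rejected. ∎

For the models of Theorem 10, the factor in Proposition 11 is at most $m^{\nu+\kappa+2}$ for large $m$, while a factor $m^\nu$ does not suffice. Since $\nu$ can be arbitrarily large for fixed $\kappa$, the power $\lambda(\Sigma)^{-1/2}$ in the proposition cannot be lowered by any valid polynomial-time method, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

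## 5 Conclusion

Within the class (A1)–(A3), the max-$T$ shortcut extends to functions of a bounded number of largest scores and, under SETH, to no others. For locally Lipschitz functions, each additional score costs one factor of $m$. For the fully standardized statistic, the difficulty is not peculiar to closed testing. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, strongly dependent Gaussian data can contain evidence about the number of true discoveries that no valid polynomial-time method extracts in all such models.

The classification concerns exact answers in the worst case, with the flips as part of the input. It does not rule out good conservative approximations, or algorithms that are fast on most data sets, as Vesely et al. (2023) report for branch and bound. We leave open whether the exponent $r$ is still necessary when the flips are drawn after the data have been fixed. Discontinuous and asymmetric combining functions also remain to be classified.
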